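# Two-layer networks of dimension-free width for second-order linear equations with unstructured coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Theorems that rule out the curse of dimensionality for neural network approximation of PDEs normally assume that the coefficients already have the structure of a network. We show that on balls of fixed radius no such structure is needed. A bounded solution of a uniformly parabolic or elliptic equation in non-divergence form with Lipschitz coefficients is uniformly $\varepsilon$-close to a two-layer ReLU network of width $\exp(C/\varepsilon)$, with $C$ independent of the dimension $d$. The initial datum is arbitrary, and the coefficients themselves may need $e^{cd}$ neurons. Almost the same bound holds for uniformly continuous leading coefficients and measurable lower-order terms. For analytic coefficients the width is $\exp(C\log^2(1/\varepsilon))$. The Lipschitz and analytic rates are optimal, even among networks of arbitrary depth. Matrices are measured in the Frobenius norm, and the result fails for every weaker Schatten norm. It also fails in divergence form. The main step shows that the Green's function, viewed as a function of an added constant drift, maps bounded data into a Fock space with norm at most one.

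## 1 Introduction and main results

### 1.1 Introduction

Smoothness alone does not make a function of many variables easy to approximate. Some functions on the unit ball of $\mathbb R^d$ have directional derivatives of each order bounded independently of $d$, yet need $e^{cd}$ neurons to reach accuracy $1/2$ (Appendix B). Positive results for PDEs therefore start from structured inputs and show that the solution inherits the structure.

For two-layer networks, that structure is the one introduced by Barron (1993). E & Wojtowytsch (2022) treat model equations with Barron data. For elliptic equations with Barron coefficients, Chen et al. (2021) obtain complexity $(d/\varepsilon)^{C\log(1/\varepsilon)}$. Spectral Barron regularity with variable leading coefficients is proved under a smallness condition by Chen et al. (2026) and Choulli et al. (2026), and without one for parabolic equations by Ji & Wang (2026). Results for deep networks, such as Jentzen et al. (2021), assume that the drift and the data are well approximated by networks. Closest in spirit to our work is Gonon (2023), who uses the smoothing of translation-invariant equations with integrable data.

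Our starting point is the paper [G], which asks for more: can the structural hypothesis on the coefficients be dropped altogether? It proposes Barron norm bounds for divergence-form equations with VMO coefficients, obtained by freezing the coefficients in a Gaussian kernel. Those bounds are false as stated (Remark 3). The underlying question nevertheless has a positive answer in non-divergence form.

Our contributions are as follows.

1. **Dimension-free width without structure.** Regularity of the coefficients alone gives uniform approximation on balls by two-layer networks whose width does not depend on $d$ (Theorems 1 and 2).
2. **Optimal rates.** The logarithm of the worst-case width is of order $1/\varepsilon$ for Lipschitz coefficients and $\log^2(1/\varepsilon)$ for analytic coefficients. Depth does not improve these orders (Theorem 3).
3. **Necessity of the hypotheses.** The curse returns in divergence form, and also when the Frobenius norm is weakened (Theorem 4).

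Throughout, $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix or tensor, and $\|h\|=\sup_x|h(x)|$. The letters $\nu,\nu_j$ denote arbitrary unit vectors, and $B_R$ is the closed ball of radius $R$ about the origin. Constants do not depend on $d$ unless we say so.

A two-layer network of width $m$ is a function $\sum_{j\le m}a_j(w_j\cdot x+c_j)_+$. Let $\mathcal N_2(h,R,\varepsilon)$ be the least width of such a network that is uniformly within $\varepsilon$ of $h$ on $B_R$. Let $\mathcal N_\infty(h,R,\varepsilon)\le\mathcal N_2(h,R,\varepsilon)$ be the least number of hidden neurons when feedforward ReLU networks of any depth are allowed.

### 1.2 Width estimates for parabolic equations

On $\mathscr D=(0,1]\times\mathbb R^d$ consider

$$
\partial_tu-Lu+qu=f,\qquad Lu=A(t,x):D^2u+b(t,x)\cdot Du. \tag{1}
$$

**Assumption 1.** *Let $0<\lambda\le1\le\Lambda$. The functions $A,b,q,f$ are bounded and Borel, $A$ is symmetric, $A\ge\lambda I$, and $|q|,|f|\le\Lambda$. We distinguish three levels of regularity in $x$, each uniform in $t$.*

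- *$(\mathrm C_\eta)$: $|A(t,x)-A(t,y)|\le\eta+\Lambda|x-y|$ and $|b(t,x)-b(t,y)|\le\Lambda+\Lambda|x-y|$.*
- *$(\mathrm L)$: $A,b,q,f$ are $\Lambda$-Lipschitz in $x$.*
- *$(\mathrm{An})$: each $h\in\{A,b,q,f\}$ is smooth in $x$, and $|\partial_{\nu_1}\cdots\partial_{\nu_k}h|\le\Lambda^kk!$ for all $k\ge1$.*

The sizes of $A$ and $b$ enter none of the estimates, and no regularity in time is assumed.

**Definition 1.** *A solution of (1) is a bounded continuous function on $\mathscr D$ that lies in $W^{1,2}_{d+1}((s,1)\times B_\rho)$ for all $s,\rho>0$ and satisfies (1) almost everywhere.*

**Theorem 1.** *Let Assumption 1 hold and let $u$ be a solution of (1) with $|u|\le1$. Let $R\ge1$ and $0<\varepsilon\le1/2$.*

*(i) For each $\gamma>1$ there is $\eta=\eta(\lambda,\gamma)>0$ such that $(\mathrm C_\eta)$ implies*
$$\mathcal N_2(u(1,\cdot),R,\varepsilon)\le\exp(C\varepsilon^{-\gamma}).$$

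*(ii) Under $(\mathrm L)$,*
$$\mathcal N_2(u(1,\cdot),R,\varepsilon)\le\exp(C/\varepsilon).$$

*(iii) Under $(\mathrm{An})$,*
$$\mathcal N_2(u(1,\cdot),R,\varepsilon)\le\exp\big(C\log^2(1/\varepsilon)\big).$$

*The constant $C$ depends only on $\lambda,\Lambda,R$, and in (i) also on $\gamma$.*

An initial datum $g$ matters only through the bound $|u|\le e^\Lambda(\|g\|+\Lambda)$. Other times and other centres are reached by scaling and translation.

### 1.3 Width estimates for elliptic equations

**Theorem 2.** *Let $A,b,q,f$ be independent of $t$ and satisfy Assumption 1. Let $u\in W^2_{d+1,\mathrm{loc}}(\mathbb R^d)$ satisfy $-Lu+qu=f$ and $|u|\le1$. Then the three bounds of Theorem 1 hold for $\mathcal N_2(u,R,\varepsilon)$.*

**Remark 1** (Scope)**.**

- Since $\eta$ does not depend on $\Lambda$, part (i) covers every $A$ that is uniformly continuous in $x$, with $C$ depending on the modulus of continuity. The drift may be a Lipschitz field plus a bounded measurable field, and $q,f$ need only be measurable.
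- A typical example is $A=\operatorname{diag}(a_i(x_i))$ with uniformly Lipschitz $a_i\ge\lambda$. Its Frobenius distance from every constant matrix can be of order $\sqrt d$.
- Part (i) applies to nonlinear equations $\partial_tu-Lu=H(t,x,u,Du)$ with any measurable $H$ such that $|H|\le\Lambda(1+|Du|)$. Indeed $H=\tilde f+\tilde b\cdot Du$ with $\tilde f=H/(1+|Du|)$ and $\tilde b=\tilde f\,Du/|Du|$, taken to be zero where $Du=0$.
- Theorem 2(i) applies to $-\operatorname{div}(aDu)+qu=f$ with a scalar Lipschitz $a\ge\lambda$, after division by $a$.

**Remark 2** (Comparison with Chen et al. (2021))**.** Part (iii) depends on $\varepsilon$ in the same way as their bound, but it contains no $d$ and makes no Barron assumption. Neither result contains the other: they measure the error in $H^1$ and control $A$ entry by entry.

### 1.4 Lower bounds

The rates in parts (ii) and (iii) cannot be improved, even when the source is constant.

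**Theorem 3.** *There are absolute constants $c,\varepsilon_0,\Lambda>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$. In each case $2/3\le q\le6$, and $u$ solves $-\Delta u+qu=1$ on $\mathbb R^d$ with $|u|\le1$.*

*(i) For each $R\ge1$ there are $d$ and $q$ satisfying $(\mathrm L)$ with $\mathcal N_\infty(u,R,\varepsilon)\ge\exp(cR^2/\varepsilon)$. The directional derivatives of $q$ of each order $k$ are bounded by an absolute constant $C_k$.*

*(ii) There are $d$ and $q$ satisfying $(\mathrm{An})$ with $\mathcal N_\infty(u,1,\varepsilon)\ge\exp(c\log^2(1/\varepsilon))$.*

In particular, polynomial rates are impossible under these hypotheses, and the radius must stay bounded.

**Theorem 4.** *(i) Let $f(x)=(1-|x_1-3|)_+$, a network of width three, and let $0<\delta\le1/2$. For all large $d$ there is a smooth symmetric $A(x)$ with $|A-I|\le\delta$ and $|\partial_\nu A|\le\delta$ such that the bounded solution of $-\operatorname{div}(ADu)+u=f$ satisfies*
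$$\mathcal N_\infty(u,2,c\delta)\ge e^{cd}.$$
*The same assertion holds at time $1$ for $\partial_tu=\operatorname{div}(ADu)$ with $u(0)=f$.*

*(ii) Let $2<p\le\infty$. For arbitrarily large $d$ there are $A(t,x)$ and a solution of $\partial_tu=A:D^2u$ with $|u|\le1$ such that*
$$\mathcal N_\infty(u(1,\cdot),1,1/2)\ge\exp(cd^{1/2-1/p}).$$
*Here $\frac12I\le A\le\frac32I$, and $A$ is Lipschitz in $x$ for the Schatten $p$-norm with an absolute constant.*

**Remark 3** (Comparison with [G])**.** A rescaled version of the example in Theorem 4(i) contradicts Theorems 1 and 2 of [G] already for $d=3$; see Appendix C. The gap is in Lemma 2 of [G]: inserting piecewise constant coefficients into the Gaussian formula does not produce a Green's function.

## 2 Preliminaries

### 2.1 Fock space

For $\kappa>0$, let $\mathcal F_\kappa$ be the reproducing kernel Hilbert space on $\mathbb R^d$ with kernel $k_x(y)=e^{\kappa x\cdot y}$ (Aronszajn, 1950; Bargmann, 1961). Its elements extend to entire functions on $\mathbb C^d$:

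$$
F=\sum_{n\ge0}F_n,\qquad F_n(x)=\langle T_n,x^{\otimes n}\rangle,\qquad \|F\|_{\mathcal F_\kappa}^2=\sum_n n!\,\kappa^{-n}|T_n|^2, \tag{2}
$$

where the $T_n$ are symmetric tensors. A function $F$ lies in $\mathcal F_\kappa$ with norm at most $Q$ if and only if

$$
\Big|\sum_ic_iF(v_i)\Big|^2\le Q^2\sum_{i,j}c_ic_je^{\kappa v_i\cdot v_j} \tag{3}
$$

for all finite families $c_i\in\mathbb R$, $v_i\in\mathbb R^d$. The next result is a greedy argument of the type used by Jones (1992) and Frieze & Kannan (1999).

**Proposition 1.** *If $\|F\|_{\mathcal F_\kappa}\le Q$, then $\mathcal N_2(F,R,\varepsilon)\le16e^{2\kappa R^2}(Q/\varepsilon)^3$.*

*Proof.* Put $E=e^{\kappa R^2}$ and $\delta=\varepsilon/2$, and start with the residual $F$. Whenever the residual exceeds $\delta$ in absolute value at some $x\in B_R$, subtract $\pm(\delta/E)k_x$ with the matching sign. Since $\|k_x\|_{\mathcal F_\kappa}^2\le E$, the squared norm of the residual drops by at least $\delta^2/E$. The process therefore stops after $n\le EQ^2/\delta^2$ steps.

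Each $k_x(y)$ is the exponential of $\kappa x\cdot y\in[-\kappa R^2,\kappa R^2]$. Linear interpolation on $J$ equal pieces is a network of width $J+1$ with error at most $E\kappa^2R^4/(2J^2)$. With $J=\lceil\kappa R^2\sqrt n\rceil$, the total interpolation error is at most $\delta$. The total width is at most $(2+\kappa R^2)n^{3/2}\le2E^{1/2}n^{3/2}$. □

### 2.2 Green's functions

Call a function *regular* if it is smooth with bounded derivatives of all orders, apart from finitely many jumps in time. If $L$ has regular coefficients, its Green's function $G$ is a probability density in $y$, and

$$S_{s,t}h(x)=\int G(t,x,s,y)h(y)\,dy$$

solves $\partial_tw=Lw$ with $w(s)=h$. The next two lemmas are proved in Appendix A by Bernstein's method and interpolation. See Priola & Wang (2006) and Priola & Zambotti (2000) for related dimension-free estimates.

**Lemma 1.** *Let $L$ be regular, with $A\ge\lambda I$ and $|\partial_\nu A|,|\partial_\nu b|\le\Lambda$. There are $C_0=C_0(\lambda)$ and $r_0=r_0(\lambda,\Lambda)\in(0,1]$ such that, for regular $h$ and $0<r\le r_0$, the function $w=S_{s,s+r}h$ satisfies*

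$$\|Dw\|\le C_0\min\{r^{-1/2}\|h\|,\ \|Dh\|\}, \tag{4}$$

$$\|D^2w\|\le C_0\min\{r^{-1}\|h\|,\ r^{-1/2}\|Dh\|,\ \|Dh\|+\|D^2h\|\}. \tag{5}$$

*If also $|\partial_{\nu_1}\partial_{\nu_2}A|,|\partial_{\nu_1}\partial_{\nu_2}b|\le\Lambda$, then*

$$\|\partial_\nu D^2w\|\le C(\lambda,\Lambda)\min\{r^{-3/2}\|h\|,\ r^{-1}\|Dh\|\}. \tag{6}$$

Write $\|U\|_Y=\sup_t\|U(t,\cdot)\|_{C^{1/2}(\mathbb R^d)}$ and $\|U\|_X=\|U\|_Y+\|DU\|_Y+\|D^2U\|_Y$.

**Lemma 2.** *Assume all the hypotheses of Lemma 1. Let $q$ and $\Gamma$ be regular, with $|q|,|Dq|\le\Lambda$. On a time interval of length at most one, the solution of $\partial_tU-LU+qU=\Gamma$ with zero initial value satisfies $\|U\|_X\le C(\lambda,\Lambda)\|\Gamma\|_Y$.*

## 3 Proof of the main theorems

### 3.1 Approximating the equation and its Green's function

We first reduce to regular coefficients. Reflect $A,b,q,f$ across $t=1$ and mollify them in $(t,x)$. This preserves every condition in Assumption 1. Let $u_n$ solve the mollified equation on $[1/4,1]$, starting from a mollification of $u(1/4,\cdot)$. Then $u_n$ is regular and $|u_n|\le C(\Lambda)$.

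The mollified operator applied to $u_n-u$ tends to zero in $L_{d+1,\mathrm{loc}}$. Apply the Aleksandrov–Krylov maximum principle (Tso, 1985) on $(1/4,1)\times B_\rho$, with a barrier $C'e^{C't}(1+|x|^2)/\rho^2$ for the lateral boundary. Here $C'$ may depend on $d$ and on the sizes of the coefficients. Letting $n\to\infty$ and then $\rho\to\infty$ gives $u_n(1,\cdot)\to u(1,\cdot)$ uniformly on $B_R$.

So we may assume that the coefficients and $u$ are smooth with bounded derivatives on $[1/4,1]\times\mathbb R^d$, and that $|u|\le C$.

The idea is now to keep the starting point of the diffusion at the origin and to imitate a displacement $v$ by a strong constant drift acting for a short time $\tau$. Given a regular operator $L$ and a regular function $h$, let $z_v$ solve

$$
\partial_tz_v=Lz_v+\tau^{-1}v\cdot Dz_v\quad\text{on }(1-\tau,1],\qquad z_v(1-\tau)=h,
$$

and put

$$F(v)=z_v(1,0). \tag{7}$$

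### 3.2 Fock norm estimate for the approximated equation

**Theorem 5.** *If $A\ge\lambda I$, then $\|F\|_{\mathcal F_\kappa}\le\|h\|$, where $\kappa=1/(2\lambda\tau)$.*

No other bound on the coefficients enters. For $L=\lambda\Delta$ this follows from the Segal–Bargmann isometry. Moving a starting point by a change of measure is the idea behind the Harnack inequalities of Arnaudon et al. (2006). Here we compare all the changes of measure at once, as a positive definite kernel.

*Proof.* Let $W$ be a Brownian motion and let $dZ_s=b\,ds+\sqrt{2A}\,dW_s$, $Z_0=0$, with coefficients evaluated at $(1-s,Z_s)$. Put

$$
M_s=\frac1\tau\int_0^s(2A)^{-1/2}dW,\qquad \mathcal E_s(v)=\exp\Big(v\cdot M_s-\tfrac12\langle v\cdot M\rangle_s\Big).
$$

Then $d\langle M\rangle_s=\Sigma_s\,ds$ with $\Sigma_s=(2\tau^2A)^{-1}\le(\kappa/\tau)I$. By Girsanov's theorem,

$$F(v)=\mathbb E\,[h(Z_\tau)\mathcal E_\tau(v)].$$

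Fix finite families $c_i,v_i$. Put $\xi_i=c_i\mathcal E_s(v_i)$ and

$$
\Theta_s=\sum_{i,j}\xi_i\xi_j\,e^{\kappa(1-s/\tau)v_i\cdot v_j}\ge0,\qquad0\le s\le\tau.
$$

By Itô's formula, the drift of $\Theta$ is

$$
-\sum_{i,j}\xi_i\xi_j\,e^{\kappa(1-s/\tau)v_i\cdot v_j}\;v_i\cdot\Big(\frac\kappa\tau I-\Sigma_s\Big)v_j .
$$

The matrix in this quadratic form is the entrywise product of two positive semidefinite matrices. By the Schur product theorem the drift is nonpositive. Thus $\Theta$ is a nonnegative local supermartingale, and $\mathbb E\Theta_\tau\le\Theta_0$. It follows that

$$
\Big|\sum_ic_iF(v_i)\Big|^2\le\|h\|^2\,\mathbb E\Big(\sum_ic_i\mathcal E_\tau(v_i)\Big)^2=\|h\|^2\,\mathbb E\Theta_\tau\le\|h\|^2\,\Theta_0 .
$$

This is (3). □

### 3.3 Comparison estimates

**Lemma 3.** *Suppose $|\partial_\nu A|,|\partial_\nu b|\le\Lambda$, and let $w(t)=S_{1-\tau,t}h$. Then*

$$|w(1,v)-F(v)|\le\Lambda|v|\int_{1-\tau}^1\big(\|Dw(t)\|+\|D^2w(t)\|\big)\,dt .$$

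*Proof.* Put $y(t)=(t-1+\tau)v/\tau$ and $\tilde w(t,x)=w(t,x+y(t))$. Then $\tilde w(1-\tau)=h$, and

$$
(\partial_t-L-\tau^{-1}v\cdot D)\tilde w=\big(A(t,x+y)-A(t,x)\big):D^2\tilde w+\big(b(t,x+y)-b(t,x)\big)\cdot D\tilde w .
$$

The right side is bounded by $\Lambda|v|(\|Dw\|+\|D^2w\|)$. Apply the maximum principle to $\tilde w-z_v$ and evaluate at $(1,0)$. □

**Lemma 4.** *Assume either $(\mathrm L)$ and $\beta=1$, or $0<\beta<1$ and $(\mathrm C_\eta)$ with a suitable $\eta=\eta(\lambda,\beta)>0$. There is a regular operator $L_1=A_1:D^2+b_1\cdot D$ with $A_1\ge\lambda I$ and $|\partial_\nu A_1|,|\partial_\nu b_1|\le2\Lambda$ that has the following property. If $S^1$ is its evolution operator and $\tau\le\tau_0$, then $w(t)=S^1_{1-\tau,t}u(1-\tau)$ satisfies*

$$
\|u(1)-w(1)\|+\int_{1-\tau}^1\big(\|Dw\|+\|D^2w\|\big)\,dt\le C\tau^\beta . \tag{8}
$$

*Here $C$ and $\tau_0\le1/4$ depend only on $\lambda,\Lambda,\beta$. Under $(\mathrm L)$ we have $L_1=L$.*

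*Proof.* **The case $(\mathrm L)$.** Use Duhamel's formula with source $f-qu$ on intervals of length $\min\{r_0,1/8\}$. Estimate (4) gives $\|Du(t)\|\le C$ for $t\ge3/8$. The source is then Lipschitz, so (5) gives $\|D^2u(t)\|\le C$ for $t\ge1/2$. By (4) and (5) again, $\|Dw\|+\|D^2w\|\le C$. Finally $\|u(1)-w(1)\|\le\tau\sup|f-qu|$.

**The case $(\mathrm C_\eta)$.** Let $\eta\le1$. At a fixed time, $A$ is $2\Lambda$-Lipschitz on a maximal $(\eta/\Lambda)$-separated subset of $\mathbb R^d$. Extend it from this set by Kirszbraun's theorem, and project onto the convex set $\{A\ge\lambda I\}$. The result is $2\Lambda$-Lipschitz and within $4\eta$ of $A$.

Do this on a sufficiently fine time grid, extend piecewise constantly in $t$, and mollify in $x$. This gives a regular $A_1$ with $|A-A_1|\le5\eta$. In the same way we get $b_1$ with $|b-b_1|\le5\Lambda$.

Define

$$
[h]=\|D^2h\|+\frac\Lambda\eta\|Dh\|,\qquad K(r,h)=\inf_{h_1\text{ regular}}\big(\|h-h_1\|+r[h_1]\big).
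$$

Then $|(L-L_1)h|\le5\eta[h]$. For $r\le r_1:=\min\{r_0(\lambda,2\Lambda),\eta^2/\Lambda^2\}$, Lemma 1 gives $[S^1_{s,s+r}h]\le2C_0\min\{\|h\|/r,[h]\}$. Hence

$$[S^1_{s,s+r}h]\le2C_0K(r,h)/r. \tag{9}$$

Write $\ell=t-1/4$ and put

$$\mathcal K=\sup_{1/4<t\le1}\ \sup_{r>0}\ (\ell/r)^\beta K(r,u(t)).$$

This is finite because $u$ is regular. For $\theta\le\min\{r_1,\ell/2\}$, let $w(s)=S^1_{t-\theta,s}u(t-\theta)$. By (9),

$$[w(t-\theta+r)]\le4C_0\mathcal K\ell^{-\beta}r^{\beta-1},\qquad0<r\le\theta. \tag{10}$$

Since $(\partial_t-L)(u-w)=f-qu+(L-L_1)w$, the maximum principle gives

$$\|u(t)-w(t)\|\le C\theta+20C_0\beta^{-1}\eta\,\mathcal K(\theta/\ell)^\beta. \tag{11}$$

Given $r>0$, take $\theta=r/\eta$. If $\theta\le\min\{r_1,\ell/2\}$, use $h_1=w(t)$ in the definition of $K$. Then (10) and (11) give

$$
(\ell/r)^\beta K(r,u(t))\le C+4C_0(1+5/\beta)\,\eta^{1-\beta}\mathcal K .
$$

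Otherwise $\ell/r\le C$, and the same bound follows from $K\le\|u\|$. Choose $\eta$ so that the factor multiplying $\mathcal K$ is at most $1/2$. This choice depends only on $\lambda$ and $\beta$, and it gives $\mathcal K\le C$. Now (10) and (11), with $t=1$ and $\theta=\tau$, yield (8). □

### 3.4 Proof of Theorem 1

Define $F$ by (7), using the operator $L_1$ and $h=u(1-\tau)$. Theorem 5 and Lemmas 3 and 4 give

$$
\sup_{B_R}|u(1,\cdot)-F|\le C\tau^\beta,\qquad\|F\|_{\mathcal F_\kappa}\le C,\qquad\kappa=\frac1{2\lambda\tau}. \tag{12}
$$

Take $\tau=c\varepsilon^{1/\beta}\le\tau_0$, with $c$ so small that the error in (12) is at most $\varepsilon/3$.

**Parts (i) and (ii).** Proposition 1 gives a network of width at most $Ce^{R^2/(\lambda\tau)}\varepsilon^{-3}$. Take $\beta=1/\gamma$ for (i) and $\beta=1$ for (ii).

**Part (iii).** Here $\beta=1$ and $L_1=L$. We show that $F$ is close to a polynomial of degree $O(\log(1/\varepsilon))$ with controlled Fock norm.

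*Step 1: $F$ is bounded in a complex tube that does not depend on $\tau$.* We spread the strong drift over a fixed time interval, using a version of the parameter trick of Angenent (1990).

Let $\zeta(t)$ be smooth, with $\zeta(1/2)=0$ and $\zeta=1$ on $[3/4,1]$. On $[1/2,1]$, let $V_v=\zeta u$ for $t\le1-\tau$ and $V_v=z_v$ for $t\ge1-\tau$. Put

$$
\chi=4\cdot\mathbf 1_{\{t>3/4\}},\qquad \varphi(t)=\int_{1/2}^t\big(\chi(s)-\tau^{-1}\mathbf 1_{\{s>1-\tau\}}\big)\,ds .
$$

Then $0\le\varphi\le1$, $\varphi(1)=0$, and $\varphi=0$ wherever $\zeta'\ne0$. Set $\tilde q=\mathbf 1_{\{t<1-\tau\}}q$ and $\tilde f=\mathbf 1_{\{t<1-\tau\}}\zeta f$. Let a superscript $v$ denote evaluation at $(t,x+\varphi(t)v)$. The function $U_v(t,x)=V_v(t,x+\varphi(t)v)$ satisfies

$$
\partial_tU_v=A^v:D^2U_v+(b^v+\chi v)\cdot DU_v-\tilde q^vU_v+\tilde f^v+\zeta'u, \tag{13}
$$

with $U_v(1/2)=0$ and $U_v(1,0)=F(v)$. The factor $1/\tau$ has disappeared. The operator in (13) satisfies the hypotheses of Lemma 2 with constant $2\Lambda^2$, uniformly in $v\in\mathbb R^d$ and $\tau$. Also $\|\zeta'u\|_Y\le C$, by the proof of Lemma 4.

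The coefficients are regular, so $U_v$ depends smoothly on $v$. Fix $v$ and $\nu$, and let $U^{(n)}$ be the $n$-th Taylor coefficient of $\xi\mapsto U_{v+\xi\nu}$ at $0$. For $k\ge1$, condition $(\mathrm{An})$ bounds the $k$-th Taylor coefficients of the coefficients and source in (13) by $C^k$ in $Y$. Differentiating (13) and applying Lemma 2 gives

$$
\|U^{(n)}\|_X\le C_1^{n+1}+\sum_{k=1}^nC_1^k\|U^{(n-k)}\|_X .
$$

By induction, $\|U^{(n)}\|_X\le C_1(3C_1)^n$. Thus $|\partial_\nu^nF(v)|\le C_1(3C_1)^nn!$ for all real $v$. Since $F$ is entire,

$$|F(z)|\le2C_1\qquad\text{for }|\operatorname{Im}z|\le\rho:=1/(6C_1). \tag{14}$$

*Step 2: truncation.* Let $\psi$ map the unit disc conformally onto the strip $\{|\operatorname{Im}\xi|<\rho/R\}$, with $\psi(0)=0$ and $\psi'(0)>0$. Let $\omega_1=\psi^{-1}(1)\in(0,1)$. For $x\in B_R$, expand

$$F(\psi(\omega)x)=\sum_jP_j(x)\,\omega^j.$$

By (14), $|P_j(x)|\le2C_1$. Hence $P=\sum_{j\le k}\omega_1^jP_j$ is within $\varepsilon/3$ of $F$ on $B_R$ for some $1\le k\le C\log(1/\varepsilon)$.

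In the notation of (2), $P_j=\sum_{n\le j}c_{jn}F_n$, where $c_{jn}$ is the coefficient of $\omega^j$ in $\psi^n$. Cauchy's estimate on $|\omega|=1/2$ gives $|c_{jn}|\le2^jC^n$. So $P=\sum_{n\le k}\vartheta_nF_n$ with real $\vartheta_n$ and $|\vartheta_n|\le C^k$. Since $\kappa\ge1$, (2) and (12) give

$$
\|P\|_{\mathcal F_1}\le C^k\kappa^{k/2}\|F\|_{\mathcal F_\kappa}\le\exp\big(C\log^2(1/\varepsilon)\big).
$$

Apply Proposition 1 to $P$ in $\mathcal F_1$, with accuracy $\varepsilon/3$. □

### 3.5 Proof of Theorem 2

The function $(t,x)\mapsto u(x)$ is a solution of (1) in the sense of Definition 1, so Theorem 1 applies. □

## 4 Conclusion and future works

On a ball of fixed radius, diffusion alone makes a solution approximable by a two-layer network of dimension-free width. Structure in the coefficients is what one needs for polynomial rates. Three questions remain.

- Can the smallness of $\eta$ in $(\mathrm C_\eta)$ be removed, at the cost of a larger exponent $\gamma$?
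- What are the optimal rates for degenerate equations of kinetic type, where a drift can be added only in some directions?
- The approximants in (12) lie in a fixed reproducing kernel space. Does this lead to optimal methods for learning Green's functions?

## References

[G] *Representation of solutions of second-order linear equations in Barron space via Green's functions.* Manuscript.

S. Angenent. Nonlinear analytic semiflows. *Proc. Roy. Soc. Edinburgh A*, 1990.

M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge, 1999.

M. Arnaudon, A. Thalmaier, F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 2006.

N. Aronszajn. Theory of reproducing kernels. *Trans. AMS*, 1950.

V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.*, 1961.

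A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 1993.

Z. Chen, L. Huang, M. Yang, S. Zhou. Regularity of second-order elliptic PDEs in spectral Barron spaces. arXiv:2602.19381, 2026.

Z. Chen, J. Lu, Y. Lu. On the representation of solutions to elliptic PDEs in Barron spaces. *NeurIPS*, 2021.

M. Choulli, S. Lu, H. Takase. Heat equations in spectral Barron spaces. arXiv:2608.26657, 2026.

W. E, S. Wojtowytsch. Some observations on high-dimensional partial differential equations with Barron data. *MSML*, 2022.

A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

L. Gonon. Random feature neural networks learn Black–Scholes type PDEs without curse of dimensionality. *JMLR*, 2023.

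A. Jentzen, D. Salimova, T. Welti. A proof that deep artificial neural networks overcome the curse of dimensionality in the numerical approximation of Kolmogorov partial differential equations with constant diffusion and nonlinear drift coefficients. *Commun. Math. Sci.*, 2021.

S. Ji, X. Wang. Variable-coefficient parabolic equations and finite-horizon Hamilton–Jacobi–Bellman equations in augmented spectral Barron spaces. arXiv:2609.00529, 2026.

L. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.*, 1992.

E. Priola, F.-Y. Wang. Gradient estimates for diffusion semigroups with singular coefficients. *J. Funct. Anal.*, 2006.

E. Priola, L. Zambotti. New optimal regularity results for infinite-dimensional elliptic equations. *Boll. Unione Mat. Ital.*, 2000.

K. Tso. On an Aleksandrov–Bakel'man type maximum principle for second-order parabolic equations. *Comm. PDE*, 1985.

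## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Write $w(r)=S_{s,s+r}h$. Differentiating the equation gives $(\partial_r-L)Dw=\Xi$, where

$$\Xi\cdot\nu=\partial_\nu A:D^2w+\partial_\nu b\cdot Dw.$$

Hence $|\Xi|\le\Lambda(|D^2w|+|Dw|)$. With $\mu=2\Lambda+\Lambda^2/(2\lambda)$, we obtain

$$
(\partial_r-L)w^2\le-2\lambda|Dw|^2,\qquad
(\partial_r-L)|Dw|^2\le-2\lambda|D^2w|^2+2|Dw||\Xi|\le\mu|Dw|^2 .
$$

For $r\le1/\mu$, both $w^2+\lambda r|Dw|^2$ and $e^{-\mu r}|Dw|^2$ are subsolutions, which proves (4). Summing these subsolutions over components shows that (4) also holds for vector-valued $h$, with the same constant.

Apply the vector-valued estimate to Duhamel's formula for $Dw$:

$$
\|D^2w(r)\|\le C_0\min\{r^{-1/2}\|Dh\|,\|D^2h\|\}+C\int_0^r\frac{\|D^2w(r')\|+\|Dh\|}{(r-r')^{1/2}}\,dr' .
$$

The suprema of $r^{1/2}\|D^2w(r)\|$ and of $\|D^2w(r)\|$ over $r\le r_0$ are finite. In each case the integral contributes at most $C\sqrt{r_0}$ times the sum of that supremum and $\|Dh\|$. Choose $r_0$ with $C\sqrt{r_0}\le1/2$ and absorb. This gives the last two bounds in (5), with a constant depending only on $\lambda$. The first bound follows by using (4) on the first half of the interval.

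For (6), put $m(r)=\sup_\nu\|\partial_\nu D^2w(r)\|$. Then

$$\|D(\Xi\cdot\nu)\|\le C\big(m+\|Dh\|+\|D^2h\|\big).$$

Apply the middle bound of (5) to Duhamel's formula for $\partial_\nu w$ and absorb as before, decreasing $r_0$ if necessary. This gives $m(r)\le Cr^{-1/2}(\|Dh\|+\|D^2h\|)$. Using (4) and (5) on the first half of the interval yields (6). □

**Proof of Lemma 2.** Let $\|\Gamma\|_Y=1$. The maximum principle and (4) give $\|U\|+\|DU\|\le C$, so $\|\Gamma-qU\|_Y\le C$.

Let $h$ be regular with $\|h\|_{C^{1/2}}\le1$. Mollifying $\inf_y\big(h(y)+r^{-1/4}|x-y|\big)$ gives $h_1$ with $\|h-h_1\|\le r^{1/4}$ and $\|Dh_1\|\le r^{-1/4}$. By (5) and (6),

$$\|D^2S_{s,s+r}h\|\le Cr^{-3/4},\qquad\|\partial_\nu D^2S_{s,s+r}h\|\le Cr^{-5/4}.$$

These bounds persist for $r_0\le r\le1$, because $S$ contracts the supremum norm. Duhamel's formula now gives $\|D^2U\|\le C$ and

$$
|D^2U(t,x)-D^2U(t,y)|\le C\int_0^1\min\{r^{-3/4},|x-y|r^{-5/4}\}\,dr\le C|x-y|^{1/2}.\qquad\square
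$$

## B Proof of Theorem 3

**Lemma 5.** *Let $y_1,\dots,y_N\in B_R$ and $\alpha_1,\dots,\alpha_N\in\mathbb R$. Suppose that for each $\sigma\in\{\pm1\}^N$ there is a function $u_\sigma$ with $\sigma_i(u_\sigma(y_i)-\alpha_i)>\varepsilon$ for all $i$. Then $\mathcal N_\infty(u_\sigma,R,\varepsilon)\ge cN^{1/4}-d$ for some $\sigma$.*

*Proof.* Every network with at most $m$ hidden neurons is an instance of the complete acyclic architecture, which has at most $(m+1)(m+d+1)$ parameters. The pseudo-dimension of a ReLU architecture is at most an absolute constant times the square of its number of parameters (Goldberg & Jerrum, 1995; Anthony & Bartlett, 1999). Approximants of the $u_\sigma$ pseudo-shatter the points $y_i$, so $N\le C(m+d)^4$. □

Let $p_1,\dots,p_N$ be a maximal $\frac12$-separated subset of $B_1$. By volume, $N\ge2^d$. Let $\phi$ be a fixed smooth function of $|x|^2$ with values in $[0,1]$, equal to $1$ for $|x|\le1/8$ and to $0$ for $|x|\ge1/5$. Put

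$$H_\sigma(x)=\sum_i\sigma_i\phi(x-p_i). \tag{15}$$

The summands have disjoint supports. So the directional derivatives of order $k$ of $H_\sigma$ and of $d^{-1}\Delta H_\sigma$ are bounded by an absolute $C_k$. Nevertheless, by Lemma 5, some $H_\sigma$ needs $e^{cd}$ neurons for accuracy $1/2$.

If $|\Psi|\le1/4$ and $|\Delta\Psi|\le1/2$, then

$$u=\tfrac12+\Psi,\qquad q=\frac{1+\Delta\Psi}{\frac12+\Psi}\in[2/3,6] \tag{16}$$

satisfy $-\Delta u+qu=1$.

**Part (i).** Take $\Psi=2\varepsilon H_\sigma(\cdot/R)$ and $d=\lfloor c_1R^2/\varepsilon\rfloor$, with $c_1$ so small that $|\Delta\Psi|\le1/2$. The derivatives of $q$ are bounded as claimed. Apply Lemma 5 with $y_i=Rp_i$ and $\alpha_i=1/2$.

**Part (ii).** Let $j=\lfloor\frac1{11}\log(1/\varepsilon)\rfloor$, which is large, and put $d=8^j$ and $N=2^{j^2-2}$. Two independent uniform points of $\{\pm d^{-1/2}\}^d$ have inner product exceeding $2^{-j}$ in absolute value with probability at most $2\exp(-2^{j-1})$. By a union bound there are unit vectors $y_1,\dots,y_N$ with $|y_i\cdot y_l|\le2^{-j}$ for $i\ne l$.

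The Gram matrix of the tensors $y_i^{\otimes j}$ has operator norm at most $1+N2^{-j^2}\le2$. Hence $\sum_i|y_i\cdot z|^{2j}\le2|z|^{2j}$ for all $z\in\mathbb C^d$. Define

$$J_\sigma(z)=e^{-jz\cdot z}\sum_i\sigma_i(y_i\cdot z)^{2j}.$$

We have $|e^{-z\cdot z}|=e^{-|z|^2+2|\operatorname{Im}z|^2}$ and $|z|^2e^{-|z|^2}\le e^{-1}$. So $|J_\sigma|\le2e^{7j}$ for $|\operatorname{Im}z|\le2$. Cauchy's estimate then gives $|\Delta J_\sigma|\le4de^{7j}$ for $|\operatorname{Im}z|\le1$.

Take $\Psi=J_\sigma/(8de^{7j})$ in (16). The function $q$ is holomorphic and bounded by $6$ on the tube $|\operatorname{Im}z|\le1$. Thus $|\partial_{\nu_1}\cdots\partial_{\nu_k}q|\le6k^k\le(6e)^kk!$, which is $(\mathrm{An})$.

Finally, $\sigma_iJ_\sigma(y_i)\ge e^{-j}/2$, so $\sigma_i\Psi(y_i)>e^{-11j}\ge\varepsilon$. Lemma 5 gives at least $c2^{j^2/4}-8^j$ neurons. □

## C Proof of Theorem 4 and Remark 3

**Part (i).** Use $p_i$ and $\phi$ from (15). Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors. Let $O_\theta$ be the rotation of their plane that sends $\mathbf e_2$ to $\cos\theta\,\mathbf e_2+\sin\theta\,\mathbf e_1$. Put $\theta_0=c_2\delta$ and

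$$\Phi(x)=p_i+O_{\sigma_i\theta_0\phi(x-p_i)}(x-p_i)\qquad\text{for }|x-p_i|\le1/5,$$

with $\Phi(x)=x$ elsewhere. On each of these balls, $\Phi$ rotates every sphere about $p_i$, so it preserves volume.

The matrix $D\Phi-I$ has rank at most two, and $|D\Phi-I|+|\partial_\nu D\Phi|\le C\theta_0$. For small $c_2$, the matrix $A=(D\Phi^\top D\Phi)^{-1}$ therefore has the required bounds. A change of variables in the weak formulation gives

$$\operatorname{div}\big(AD(h\circ\Phi)\big)=(\Delta h)\circ\Phi .$$

Since $f$ vanishes on $B_{6/5}$, we have $f\circ\Phi=f$. The solution is thus $u_\sigma=u_0\circ\Phi$, where $u_0=(1-\Delta)^{-1}f$ in the elliptic case and $u_0=e^\Delta f$ in the parabolic case. In both cases $u_0$ depends only on $x_1$, and $\partial_1u_0\ge c$ on $B_{6/5}$.

At $y_i=p_i+\mathbf e_2/8$, the point $\Phi(y_i)$ depends only on $\sigma_i$. Its two possible positions differ by $\frac14\sin\theta_0\,\mathbf e_1$. So the two possible values of $u_\sigma(y_i)$ differ by at least $c\delta$. Apply Lemma 5, taking $\alpha_i$ to be their midpoint.

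**Part (ii).** Write $x=(x',x'')\in\mathbb R^n\times\mathbb R^l$. Put

$$\delta=\tfrac12n^{-1/p},\qquad l=\lfloor c_3n^{1/2-1/p}\rfloor,\qquad\tau=\frac1{2048\,l},$$

with $c_3$ so small that $\delta\tau\sqrt n\ge10$. With $H_\sigma$ as in (15) on $\mathbb R^l$, take

$$A=\operatorname{diag}\Big(\big(1+\delta\mathbf 1_{\{t>1-\tau\}}H_\sigma(x'')\big)I_n,\ I_l\Big).$$

Its Schatten Lipschitz constant is at most $C\delta n^{1/p}\le C$. Let the initial datum be $(|x'|^2-2n)/\sqrt n$, truncated to $[-1,1]$.

Run the associated diffusion $(Z',Z'')$ from $(0,p_i)$. By Doob's inequality, $Z''$ stays within $1/8$ of $p_i$ up to time $\tau$, except with probability at most $128\,l\tau=1/16$. Given such a path, $Z'_1$ is a centred Gaussian vector with covariance $2(1+\sigma_i\delta\tau)I_n$.

Then $\sigma_i(|Z'_1|^2-2n)/\sqrt n$ has mean at least $20$ and variance at most $18$. By Chebyshev's inequality it is at least $1$, except with probability less than $1/16$. Hence $\sigma_iu_\sigma(1,(0,p_i))\ge3/4$. Apply Lemma 5 with $N\ge2^l$ and $d=n+l$. □

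**Proof of Remark 3.** Let $d=3$, and let $f\ge0$ be a nonzero function in $C_c^\infty(\{x_1>2\})$. By Radon inversion, $f$ is an average of ridge functions with uniformly smooth, compactly supported profiles. So $f$ lies in the Barron space of [G]. The elliptic and heat kernels are strictly radially decreasing, so again $\partial_1u_0\ge c>0$ on $B_{6/5}$.

Repeat the construction of part (i) with $\delta=1/2$, shrinking the separation and the balls by a factor $r\le1$. There are now $N\ge r^{-3}$ test points, and $\sigma_i(u_\sigma(y_i)-\alpha_i)\ge cr$. The matrix $A$ is smooth, equals $I$ outside a compact set, and still satisfies $|A-I|\le1/2$.

All hypotheses of Theorem 2 of [G] hold. So do those of its Theorem 1, with initial datum $f$ and zero source. Either theorem would bound the Barron norm of $u_\sigma$ by a constant $Q$ independent of $r$ and $\sigma$. Averaging over uniform signs and using the Rademacher contraction inequality would then give

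$$
cr\le\mathbb E\,\frac1N\sum_i\sigma_iu_\sigma(y_i)\le\frac QN\,\mathbb E\sup_{|w|+|a|\le1}\Big|\sum_i\sigma_i(w\cdot y_i+a)_+\Big|\le\frac{CQ}{\sqrt N}\le CQr^{3/2}.
$$

This is false for small $r$. □
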